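# The Memory Required for Exponential Tracking in MRAC: Sampled Stacks Need Half as Many States as Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-based model reference adaptive control (MRAC) achieves exponential tracking without persistent excitation, but uses quadratically many states in the number of unknown parameters. This paper determines, to leading order, how many states are necessary. The plant is linear and noise-free, has fixed state and input dimensions, and is driven by $p$ measured exogenous signals through unknown matched gains. The controller has smooth time-invariant dynamics and must keep its states bounded. If it may also update its memory by piecewise smooth rules at clock ticks, the least order that gives exponential tracking for all bounded signals is $p^2/4+O(p)$. Without such updates it is $p^2/2+O(p)$. Below explicit thresholds of these sizes, every prescribed convergence rate, however slow, fails for Baire-generic gains and pulse-train signals. This holds even when the system matrices are known and probing is allowed. The controllers that attain the two orders require the matching conditions and full-rank input matrices. They use no excitation assumption, no state derivative and no knowledge of the system matrices.

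## I. Introduction

Model reference adaptive control aims to make an uncertain plant follow a reference model. The classical law uses one integrator per unknown parameter and drives the tracking error to zero. Its exponential convergence is established under persistent excitation (PE) [2], [3].

Memory-based methods replace PE by a rank condition on past data. Concurrent learning keeps a stack of samples [4], [5], while other schemes integrate an information matrix [6], [7]. Basu Roy, Bhasin and Kar [1] use two stacks to dispense with both the input matrix and the state derivative. Wang, Baldi and van Waarde [8] weaken the rank condition to data informativity. All these designs store quadratically many numbers, and their integrator counts are compared in [9].

Two questions arise. Is quadratic memory needed for fast tracking, or is it a feature of the known designs? And is a sampled stack more powerful than integration? Remark 3 of [1] proposes studying the relation between stacks and integral action.

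The closest lower bounds come from learning theory. Raz [10] proved a quadratic memory bound for learning parities, and related bounds hold for real linear regression [11]–[13]. These results count bits, so they do not limit the number of real states. Jenkinson Alvarez [14] finds the exact dimension of a continuous state that reproduces ridge regression after each observation. A tracking controller has much more freedom. It need not compute a prescribed estimate, or any estimate. It may discard data, wait for more, and probe the plant.

This paper answers both questions for noise-free linear plants of order $n$ with $p$ measured exogenous signals, and for smooth controllers with bounded states.

1. A controller with piecewise smooth sampled updates guarantees no convergence rate unless its order is at least $\lfloor (p+1)^2/4\rfloor-n$.
2. Without sampled updates, the bound rises to $p(p+1)/2-n$.
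3. For fixed state and input dimensions, both bounds are attained up to $O(p)$, with unknown matched system matrices and no excitation assumption.

The lower bound borrows from [10] the idea of attaching a subspace of known equations to each memory state. Bounding real-valued memory by Jacobian ranks follows the tradition of [15]. The main new tool is Lemma 1, which applies to records of any length and to arbitrarily small open sets of data.

## II. Classical MRAC

Consider the plant and the reference model

$$\dot x=Ax+B(u+\Theta^Tw),\qquad \dot x_m=A_mx_m+B_mr, \tag{1}$$

where $x\in\mathbb R^n$, $u,r\in\mathbb R^d$, and $A_m$ is Hurwitz. The signal $w(t)\in\mathbb R^p$, $p\ge1$, is measured but cannot be influenced. It may represent measured disturbances or a time-dependent regressor. The matrix $\Theta\in\mathbb R^{p\times d}$ is unknown. Both $r$ and $w$ are bounded and piecewise continuous. The tracking error is $e\triangleq x-x_m$.

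**Assumption 1.** $B$ and $B_m$ have full column rank, and there exist $K_x^*$ and $K_r^*$ with $A+BK_x^{*T}=A_m$ and $BK_r^{*T}=B_m$.

In particular, $K_r^*$ is invertible. Let $q\triangleq n+d+p$, and write $(a;b)$ for vertical stacking. The usual control law is

$$u=K^T(x;r;w),\qquad K=(K_x;K_r;K_w)\in\mathbb R^{q\times d}, \tag{2}$$

with ideal gain $K^*=(K_x^*;K_r^*;-\Theta)$. Suppose that $B$ is known, and take $P>0$ with $A_m^TP+PA_m<0$. The law $\dot K=-(x;r;w)e^TPB$ then keeps all signals bounded and gives $e(t)\to0$ [2]. Asymptotic tracking thus needs at most $n+qd$ states, a number linear in $p$.

**Definition 1.** A signal $w$ is *exciting* over $[t,t+T]$, with level $\alpha>0$, if $\int_t^{t+T}ww^Td\tau\ge\alpha I$.

## III. Memory Requirement of Data-Driven MRAC

The following class of controllers is not restricted to the structure (2). Smooth means $C^\infty$, and the clock period is normalized to one.

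**Definition 2.** A *sampled-memory controller* of order $N$ has a state $z\in\mathbb R^N$ and obeys

$$\dot z=f(z,x,r,w),\qquad u=\kappa(z,x,r,w) \tag{3}$$

between integer times, together with the jumps

$$z(j)=J_j\big(z(j^-),x(j),r(j),w(j)\big),\qquad j=1,2,\dots \tag{4}$$

The maps $f$ and $\kappa$ are smooth on the whole space, and $z(0)$ may depend on $x(0)$ and $x_m(0)$. Each $J_j$ is *piecewise smooth*: its domain is a finite union of locally closed sets, on each of which $J_j$ agrees with a smooth map defined on an open neighbourhood. An *integrator controller* is a controller (3) with no jumps.

A locally closed set is the intersection of an open set and a closed set. Hence (4) allows any bounded-length program of arithmetic operations and comparisons, including rank tests, matrix inversion and the replacement of stack entries. Every stored number counts towards $N$.

### A. Lower Bound on the Controller Order

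Let $\beta(s)=\exp(-1/(s(1-s)))$ on $(0,1)$, with $\beta(0)=\beta(1)=0$. Let

$$\mathcal D=\{0\}\cup\{\omega\in\mathbb R^p:1\le\|\omega\|\le2\}.$$

A sequence $\omega=(\omega_1,\omega_2,\dots)\in\mathcal D^{\mathbb N}$ defines the pulse train

$$w(t)=\beta(t-j+1)\,\omega_j,\qquad t\in[j-1,j]. \tag{5}$$

This signal is smooth and each of its derivatives is bounded. Slot $j$ is called *silent* if $\omega_j=0$, and *active* otherwise.

With the product topology, $\mathcal X=\mathbb R^{p\times d}\times\mathcal D^{\mathbb N}$ is completely metrizable. A subset is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, its complement is dense.

The next lemma bounds the dimension of any smooth recursion whose final state determines a parameter from linear measurements. It is proved in the Appendix.

**Lemma 1.** Let $U\subset\mathbb R^p\times(\mathbb R^p)^L$ be open and nonempty, with coordinates $(\theta,\omega_1,\dots,\omega_L)$. Let $Z_0\in\mathbb R^M$ be constant, and let

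$$Z_j=\Phi_j(Z_{j-1},\omega_j,\theta^T\omega_j)\in\mathbb R^M,\qquad j=1,\dots,L,$$

where each $\Phi_j$ is smooth on an open set containing its arguments. Suppose that $\ker dZ_L\subset\ker d\theta$ at every point of $U$. Then:

(a) $M\ge\lfloor (p+1)^2/4\rfloor$;

(b) $M\ge p(p+1)/2$ if every $\partial\Phi_j/\partial Z$ is invertible.

**Theorem 1.** Fix $A$, a full-column-rank $B$, the reference $r$ and the initial states. Let $\rho:[0,\infty)\to(0,\infty)$ be continuous with $\rho(t)\to0$. Consider either

- a sampled-memory controller with $N+n<\lfloor (p+1)^2/4\rfloor$, or
- an integrator controller with $N+n<p(p+1)/2$.

Then the pairs $(\Theta,\omega)\in\mathcal X$ for which the closed loop has a bounded solution on $[0,\infty)$ with $\|e(t)\|=O(\rho(t))$ form a meagre set.

*Proof.* Put $\xi=(x;z)$. For an integer $C\ge1$, let $G_C\subset\mathcal X$ be the set on which the solution is global and

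$$\|z(t)\|\le C,\qquad \|e(t)\|\le C\rho(t) \tag{6}$$

for all $t\ge0$. It suffices to show that each $G_C$ is nowhere dense.

Suppose that $G_C$ is dense in a nonempty open set. That set contains a cylinder of the following form. Each of the first $T_0$ slots is declared silent or active. The vector $a$, formed by $\Theta$ and the active amplitudes, ranges over a Euclidean open set $U$. All later amplitudes are free.

*Step 1: Reduction to smooth branches.* For an integer $T\ge T_0$, continue each $a\in U$ by silence up to time $T$. Since $0$ is isolated in $\mathcal D$, these continuations form an open cylinder, in which $G_C$ is still dense.

We claim that every nonempty open $U'\subset U$ has a nonempty open subset on which the solution exists up to $T$ and each jump uses a single smooth branch. Suppose this has been arranged up to time $j-1$. Some point of the current subset extends to an element of $G_C$. Its solution is bounded, so it reaches time $j^-$. Nearby solutions do so too, and they depend smoothly on $a$. The preimages of the pieces of $J_j$ form a finite cover of this neighbourhood by locally closed sets. One of them is somewhere dense and therefore has interior. Restricting to that interior completes the induction.

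First apply the claim with $T=T_0$, and replace $U$ by the resulting subset. Shrink it further so that $Z\triangleq\xi(T_0)$ has constant rank and is an open map onto its image. The constant rank theorem permits this. For each $T\ge T_0$, the claim now gives an open dense set $U_T\subset U$ on which $\xi(T)$ is smooth.

Take any $a\in U_T$ and any amplitude in slot $T+1$. This run satisfies (6) on $[T,T+1)$. Indeed, its data are a limit of data from $G_C$, the states at time $T$ converge, and (6) passes to the limit by continuous dependence.

*Step 2: The state at $T_0$ determines $\Theta$ to first order.* We show that $\ker dZ\subset\ker d\Theta$ on $U$. Otherwise, by constant rank, some level set of $Z$ contains points $a,a'$ with $\Theta\ne\Theta'$. Choose a unit vector $\omega^\circ$, a number $\gamma_0>0$, and open neighbourhoods $V,V'$ of $a,a'$ such that

$$\gamma\triangleq\|B(\Theta-\Theta')^T\omega^\circ\|\ge\gamma_0\quad\text{on }V\times V'.$$

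The sets $Z(V\cap U_T)$ and $Z(V'\cap U_T)$ are open and dense in $Z(V)$ and $Z(V')$, respectively. The latter two sets are open in $Z(U)$ and overlap. So for every $T$ there are points of $V\cap U_T$ and $V'\cap U_T$ with the same $Z$. During silence $\Theta$ has no effect, so the two runs have the same state at time $T$.

Apply the pulse $\omega^\circ$ to both runs in slot $T+1$. By (6), their states $\xi,\xi'$ remain in a ball that does not depend on $T$. On this ball, the closed-loop vector field without the term $B\Theta^Tw$ has a Lipschitz constant $\ell$ in $\xi$, also independent of $T$. Put $b(s)=\int_0^s\beta$. For $0<s<1$, Gronwall's inequality gives

$$\|\xi(T+s)-\xi'(T+s)\|\le\gamma\, b(s)e^{\ell s}.$$

Substituting this into the integral equation for $x-x'$ yields

$$\|x(T+s)-x'(T+s)\|\ge\gamma\, b(s)\,(1-\ell se^{\ell s}).$$

Fix $s\in(0,1)$ with $\ell se^{\ell s}\le1/2$. Both runs have the same $x_m$, so (6) implies

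$$2C\rho(T+s)\ge\gamma_0\,b(s)/2>0 .$$

This is false for large $T$.

*Step 3: Counting dimensions.* Freeze all columns of $\Theta$ except the first, denoted by $\theta$. Over an active slot, the closed loop depends on $\theta$ only through $\theta^T\omega_j$. Group each active slot with the silent slots that follow it, and absorb any initial silent slots into $Z_0$. This gives a recursion as in Lemma 1, with $M=N+n$. Step 2 supplies its hypothesis.

Without jumps, each $\Phi_j$ is the flow of a smooth differential equation, so $\partial\Phi_j/\partial Z$ is invertible. In both cases Lemma 1 contradicts the assumed bound on $N$. ∎

**Remark 1.** Imposing a rank condition on $w$ does not avoid Theorem 1. The sequences with $\sum_{i=j+1}^{j+p}\omega_i\omega_i^T>I/2$ for infinitely many $j$ form a countable intersection of open dense sets. Failure therefore occurs for signals that are exciting over infinitely many intervals of a common length and level. Taking $\rho(t)=1/(1+t)$ excludes exponential tracking even when its constant and exponent may depend on the run.

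### B. Exponential Tracking with a Compressed Stack

From here on, $A$, $B$ and $\Theta$ are all unknown. Under Assumption 1, define $v\triangleq K_r^{*-T}(u-K_x^{*T}x+\Theta^Tw)$ and $\psi\triangleq(x;v;w)$. Then

$$\dot x=A_mx+B_mv,\qquad u=K^{*T}\psi,\qquad \dot e=A_me+B_m(v-r). \tag{7}$$

This is an input-error parametrization in the sense of [3]. As in [1], [6], filtering removes the need for $\dot x$. Let

$$\dot m=-m+\psi,\qquad \dot y=-y+u, \tag{8}$$

with both filters started from zero, so that $y=K^{*T}m$. The signal $v$ is not measured, but the corresponding block of $m$ is realized by

$$m_v=B_m^+x-\chi,\qquad \dot\chi=m_v+B_m^+A_mx .$$

Here $B_m^+$ is a left inverse of $B_m$, and $\chi=B_m^+x$ at the starting time. The filters use $q+d$ states.

The controller applies (2) with $K$ constant on each slot, starting from $K=(0;I;0)$. During a slot it integrates

$$\dot Y=(m;y)\,\varepsilon^T,\qquad \varepsilon\triangleq K^Tm-y. \tag{9}$$

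Initially $Y=0$. The controller also holds a stack of equations $K^Ta=b$, which is initially empty. At each tick it performs three operations.

1. If a column $(a;b)$ of $Y$ has $K^Ta\ne b$, the first such column is appended to the stack. The stack is then brought to reduced echelon form.
2. If the stack has changed, $K$ is replaced by a solution of all stored equations with $\det K_r\ne0$.
3. The variables $m$, $y$ and $Y$ are reset to zero.

Storing only the equations that the current estimate violates is the usual mistake-bound device for noise-free linear prediction; compare [16].

**Theorem 2.** Under Assumption 1, this scheme is a sampled-memory controller of order at most

$$\lfloor (q+d)^2/4\rfloor+(d+1)(q+d)+qd+1. \tag{10}$$

For all initial states and all bounded piecewise continuous $r$ and $w$, all closed-loop signals are bounded, and $\dot e=A_me$ holds outside at most $q$ slots. In particular, $e$ converges to zero exponentially.

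*Proof.* Every column $(a;b)$ of $Y$ satisfies $b=K^{*T}a$. Hence $K^*$ solves all stored equations, and $(K-K^*)^T$ annihilates every stored vector $a$. A newly appended $a$ is not annihilated, so it is independent of its predecessors. The stack therefore changes at most $q$ times.

A stack of $k$ equations in reduced echelon form has its pivots among the first $q$ coordinates. It is described by $k(q+d-k)\le\lfloor (q+d)^2/4\rfloor$ numbers, and by one more that labels the pivot set. Adding the filters, $Y$ and $K$ gives (10).

The solutions $K$ of the stored equations are parametrized affinely by their non-pivot rows. Each free entry affects only one column of $K$. So $\det K_r$ has degree at most one in each free entry, and it is nonzero at $K^*$. Such a polynomial is nonzero at some assignment of zeros and ones. Operation 2 takes the first such assignment. The jump map thus consists of finitely many rational operations and tests, and it is piecewise smooth.

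Within a slot the closed-loop plant is linear, so the solution exists for all time. From (2), (7) and (8),

$$\dot\varepsilon=-\varepsilon+K_r^T(v-r).$$

For the $i$th column $(a;b)$ of $Y$, the $i$th entry of $K^Ta-b$ equals $\int\varepsilon_i^2$ over the slot. If the stack does not change, then $\varepsilon\equiv0$ on that slot. Since $K_r$ is invertible, $v=r$ there, and (7) gives $\dot e=A_me$.

After the last change, $K$ is constant and $e$ decays exponentially. It follows that $x$, $u$, the filters and $Y$ are bounded. ∎

### C. Exponential Tracking with Integrators Only

Keep the filters (8), without resets. Introduce a symmetric matrix $\Pi\in\mathbb R^{q\times q}$ and a matrix $H\in\mathbb R^{q\times d}$, governed by

$$\begin{aligned}
\dot\Pi&=-\Pi mm^T\Pi-\Pi(I-\Pi),&\Pi(0)&=I,\\
\dot H&=\Pi m\,(y-H^Tm)^T+\Pi H,&H(0)&=0 .
\end{aligned} \tag{11}$$

An oscillator with two states generates $\sigma=\sin t$. Let $S(\sigma)$ be a $d\times d$ matrix whose entries, in any fixed order, are $\sigma,\sigma^2,\sigma^4,\dots,\sigma^{2^{d^2-1}}$. Apply (2) with

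$$K=H+\Pi K_0(\sigma),\qquad K_0(\sigma)\triangleq(0;S(\sigma);0). \tag{12}$$

Equation (11) is a continuous-time least-squares law with fading regularization; compare [17]. Avoiding singular gains by moving the estimate along uncertain directions is an idea from [18].

**Theorem 3.** Under Assumption 1, equations (2), (8), (11) and (12) define an integrator controller of order

$$q(q+1)/2+qd+q+d+2. \tag{13}$$

For all initial states and all bounded piecewise continuous $r$ and $w$, all closed-loop signals are bounded and $e$ converges to zero exponentially. If $(x;u;w)$ is exciting over some interval, then $K$ also converges to $K^*$ exponentially.

*Proof.* The controller is polynomial, and (13) counts its states. Below, $c$ denotes constants that may depend on the run.

Let $\dot R=R+mm^T$ with $R(0)=0$. Substitution into (11) shows that

$$\Pi=(I+R)^{-1},\qquad H=(I-\Pi)K^*,\qquad K=K^*+\Pi\,(K_0-K^*).$$

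Thus $\Pi$, $H$ and $K$ are bounded. Consequently the solution is global and $\|v-r\|\le c(1+\|e\|)$.

The range of $R(t)$ is nondecreasing, so it equals a fixed subspace $\mathcal S$ from some time $T$ onwards. Moreover, $R(t)\ge e^{t-T}R(T)$ for $t\ge T$. Let $\Pi_\infty$ be the orthogonal projector onto $\mathcal S^\perp$, and put

$$\bar K(\sigma)\triangleq K^*+\Pi_\infty\big(K_0(\sigma)-K^*\big).$$

Then $\|K-\bar K\|\le ce^{-t}$. Since $m(t)\in\mathcal S$ for all $t$, also $\psi=\dot m+m\in\mathcal S$ almost everywhere. Hence $\bar K^T\psi=K^{*T}\psi=u$. Comparing this with (2) gives

$$\bar K_r^T(v-r)=(K-\bar K)^T(x;r;w). \tag{14}$$

We next show that the polynomial $\delta(\sigma)\triangleq\det\bar K_r(\sigma)$ is not identically zero. First treat the entries of $S$ as independent variables. Since $\Pi_\infty\ge0$, its middle block row has the same range as its middle diagonal block. Some $S$ therefore makes the middle block of $\Pi_\infty((0;S;0)-K^*)$ vanish. For this $S$, the matrix $\bar K_r=K_r^*$ is invertible.

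So the determinant is a nonzero polynomial of degree at most one in each entry of $S$. The substitution $S=S(\sigma)$ sends its distinct monomials to distinct powers of $\sigma$. Hence $\delta\not\equiv0$.

Combining (14) with the earlier bound on $v-r$ gives

$$\|v-r\|\le g(t)(1+\|e\|),\qquad g(t)\triangleq c\min\{1,\;e^{-t}/|\delta(\sin t)|\}.$$

The zeros of $\delta(\sin t)$ have finite order. Thus $|\delta(\sin t)|^{-\nu}$ is integrable over a period for some $\nu\in(0,1]$. Since $\min\{1,s\}\le s^\nu$, it follows that $\int_0^\infty e^{\mu t}g(t)\,dt<\infty$ for every $\mu<\nu$.

Choose $\mu\in(0,\nu)$ with $\|e^{A_mt}\|\le ce^{-\mu t}$. By (7),

$$e^{\mu t}\|e(t)\|\le c+c\int_0^tg(s)\,e^{\mu s}\|e(s)\|\,ds .$$

Gronwall's inequality gives $\|e(t)\|\le ce^{-\mu t}$, and all remaining signals are then bounded.

Finally, $\psi$ is an invertible linear image of $(x;u;w)$. If the latter is exciting over some interval, then $\Pi_\infty=0$ and $\bar K=K^*$. ∎

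Theorems 1–3 together give the main result.

**Corollary 1.** Fix $n$, $d$, a Hurwitz $A_m$ and a full-column-rank $B_m$. Require bounded signals and exponential tracking for all plants (1) that satisfy Assumption 1, all initial states, and all bounded piecewise continuous $r$ and $w$. As $p\to\infty$, the least order of a controller meeting this requirement is

$$\tfrac14p^2+O(p)\ \text{ for sampled-memory controllers},\qquad \tfrac12p^2+O(p)\ \text{ for integrator controllers}.$$

The same expressions hold if $A$ and $B$ are known. They also hold if exponential tracking is weakened to $\|e(t)\|=O(1/\log(2+t))$.

**Remark 2.** The factor of two is one quantitative answer to the question raised in [1, Remark 3]. Gaussian elimination can erase the entries it no longer needs, so its storage peaks when about half of the equations are known. A smooth flow is invertible and cannot erase anything in finite time. The costs of successive equations then add up, as the proof of Lemma 1(b) shows.

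**Remark 3.** Theorem 1 uses smoothness and boundedness to limit how quickly the controller can react to a pulse. It does not cover sliding modes, unbounded gains, or jumps between clock ticks. It also uses the fact that $w$ is exogenous, and makes no claim about regressors that depend only on $x$ and $u$. Theorems 2 and 3 assume exact measurements and arithmetic. Their exponential bounds depend on the run. For the multiplicative constant this is unavoidable, since the first pulse may arrive arbitrarily late.

## IV. Numerical Example

Consider the second-order single-input plant of [1], augmented with $p=100$ measured signals, so that $q=103$. The table evaluates the bounds above; no simulation is involved.

| Objective | Controller | Necessary order | Sufficient order |
|---|---|---|---|
| Asymptotic tracking, $B$ known | Classical | – | 105 |
| Exponential tracking | Sampled-memory | 2548 | 3016 |
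| Exponential tracking | Integrator | 5048 | 5565 |

The compressed stack achieves with 3016 states what no integrator controller can achieve with 5047.

## V. Conclusion

For noise-free linear plants with $p$ matched exogenous regressors, a smooth controller with bounded states needs quadratic memory to guarantee any rate of tracking convergence. For fixed state and input dimensions, the threshold is $p^2/4+O(p)$ with piecewise smooth sampled updates and $p^2/2+O(p)$ without them. The same orders suffice for exponential tracking with unknown system matrices and no excitation assumption. The exact linear terms remain open, as do the thresholds for controllers that are merely Lipschitz.

## Appendix

*Proof of Lemma 1.* Shrink $U$ to a product of balls on which every $dZ_j$ and every $d(Z_j,\theta)$ has constant rank. Define

$$W_j\triangleq\big(d\theta(\ker dZ_j)\big)^\perp\subset\mathbb R^p,\qquad k_j\triangleq\dim W_j,\qquad h_j\triangleq\operatorname{rank}\partial_\omega Z_j .$$

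The subspace $W_j$ consists of the linear combinations of $\theta$ that $Z_j$ determines to first order. It has constant dimension and is a smooth function of $(\theta,\omega_1,\dots,\omega_j)$. Also $W_0=\{0\}$ and $W_L=\mathbb R^p$.

Since $\operatorname{rank}d(Z_j,\theta)=p+h_j$, rank–nullity gives $p-k_j=p+h_j-\operatorname{rank}dZ_j$. Therefore

$$M\ge\operatorname{rank}dZ_j=k_j+h_j. \tag{15}$$

Two properties of $W_j$ are needed.

*(P1) $W_j\subset W_{j-1}+\mathbb R\omega_j$. In particular, $k_j\le k_{j-1}+1$.*

Let $\tau$ be orthogonal to $W_{j-1}$ and to $\omega_j$. There is a tangent vector with $d\theta=\tau$ and $dZ_{j-1}=0$. Since $Z_{j-1}$ does not depend on $\omega_j$, it can be chosen with $d\omega_j=0$. Then $d(\theta^T\omega_j)=0$, so $dZ_j=0$. Hence $\tau\perp W_j$.

*(P2) $W_j$ is locally constant along the level sets of $(Z_j,\theta)$.*

By the constant rank theorem, the image of $(Z_j,\theta)$ is locally a manifold $\mathcal M$. By definition, $W_j^\perp=\{\tau:(0,\tau)\in T_{(Z_j,\theta)}\mathcal M\}$, which depends only on the point of $\mathcal M$.

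From now on $\theta$ is frozen, and differentials are taken with respect to $\omega$ only. Let $\eta(\omega)\in W_j(\omega)$ be smooth, and let $c\perp W_j$ at a given point. By (P2), the form $c^Td\eta$ vanishes on $\ker\partial_\omega Z_j$ at that point. Equivalently,

$$c^Td\eta\ \text{ lies in the row space of }\partial_\omega Z_j. \tag{16}$$

*Part (a).* Fix $k\in\{1,\dots,p\}$, and let $j^*$ be the first index with $k_{j^*}=k$. By (P1), this index exists and $k_j<k$ for $j<j^*$. We show that $h_{j^*}\ge k(p-k)$, which is trivial if $k=p$.

For $j\le j^*$, the subspace $W_{j-1}$ is proper and does not depend on $\omega_j$. After shrinking the domain, we may therefore assume $\omega_j\notin W_{j-1}$ throughout. Shrinking again, choose smooth matrices $\Xi_j(\omega_1,\dots,\omega_j)$ whose columns form bases of $W_j$.

Call a pair $(\omega,\Gamma)$, with $\Gamma\in\mathbb R^{p\times(p-k)}$, *$j$-admissible* if at $\omega$:

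- $\Gamma^T\Xi_j=0$, and
- the $k_j(p-k)$ entries of $\Gamma^Td\Xi_j$ are linearly independent one-forms.

We prove by induction that a $j$-admissible pair exists for every $j\le j^*$. For $j=0$ both conditions are vacuous.

Let $(\omega,\Gamma_1)$ be $(j-1)$-admissible, and put $E=[\Xi_{j-1},\omega_j]$. This matrix has $k_{j-1}+1\le k$ columns. So some $\Gamma_0\in\mathbb R^{p\times(p-k)}$ of full column rank satisfies $\Gamma_0^TE=0$ at $\omega$. Set $\Gamma=\Gamma_0+\epsilon\Gamma_1$.

For all small $\epsilon\ne0$, the matrix $\Gamma$ has full column rank and $(\omega,\Gamma)$ is $(j-1)$-admissible. Indeed, a minor that certifies independence for $\Gamma_1$ becomes a polynomial in $\epsilon$ with nonzero leading coefficient.

Now replace $\omega_j$ by its orthogonal projection onto $\ker\Gamma^T$. This moves $\omega_j$ by $O(\epsilon)$, so the point stays in the domain. It changes neither $\Xi_{j-1}$ nor $d\Xi_{j-1}$. At the new point $\Gamma^TE=0$, and the entries of

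$$\Gamma^TdE=[\,\Gamma^Td\Xi_{j-1},\ \Gamma^Td\omega_j\,]$$

are independent. This is because the first block has independent entries and involves only $\omega_1,\dots,\omega_{j-1}$, while the second has independent entries and involves only $\omega_j$.

By (P1), $\Xi_j=EQ$ for a matrix function $Q$ of full column rank. The function $Q$ is smooth because $E$ has full column rank. At the new point,

$$\Gamma^T\Xi_j=0,\qquad \Gamma^Td\Xi_j=(\Gamma^TdE)\,Q .$$

Right multiplication by a full-column-rank matrix preserves independence of the entries. The new pair is therefore $j$-admissible, which completes the induction.

At $j=j^*$, property (16) gives $h_{j^*}\ge k(p-k)$. By (15), $M\ge k(p+1-k)$. Taking $k=\lceil p/2\rceil$ proves (a).

*Part (b).* On the subspace $\{d\omega_j=0\}$ we have $dZ_j=(\partial\Phi_j/\partial Z)\,dZ_{j-1}$, which has rank $h_{j-1}$. Hence $h_j\ge h_{j-1}$ for every $j$.

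Suppose that $k_j=k_{j-1}+1=k$. Equality then holds in (P1), so $\omega_j\in W_j$ identically. Apply (16) with $\eta=\omega_j$. The row space of $\partial_\omega Z_j$ contains $p-k$ independent forms $c^Td\omega_j$, all of which vanish on $\{d\omega_j=0\}$. Therefore

$$h_j\ge h_{j-1}+p-k .$$

Such a step occurs for every $k=1,\dots,p$, so $h_L\ge p(p-1)/2$. By (15), $M\ge p+h_L\ge p(p+1)/2$. ∎
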